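# The cost of almost sure convergence in bagging: An exact exponent for ensembles with a constant sampling probability

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much of a convergence rate in expectation survives as a rate with probability 1 after bagging. Each member of the ensemble keeps every observation with a constant probability $q$, as in the data-driven multinomial random forest. If the base classifier has expected excess risk $O(n^{-\alpha})$, a large majority vote has excess risk at most $n^{-\alpha+\kappa+o(1)}$ almost surely. We characterize the best possible $\kappa$ for every $q$ and every number of classes $c$. For $c\ge3$, and for $c=2$ with $q\ge1-2^{-1/2}$, it is the step function

$$\kappa=\frac{1}{2\left\lceil \log(1-1/c)/\log(1-q)\right\rceil}.$$

Subsamples of fixed size lose exactly twice as much, whereas subsamples of widely varying size lose only logarithms. The main tool is the optimal power to which voting raises a small failure probability, on an arbitrary sample space. Regression is also treated.

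## 1. Introduction

Random Forest (RF) [1] trains many trees on resampled data and combines them by voting or averaging. Its theory distinguishes weak consistency, where the expected risk tends to the minimum, from strong consistency, where the risk does so along almost every data sequence. Convergence rates come in the same two forms, and are usually proved in the first.

Chen, Wang and Lei [2] proposed the data-driven multinomial random forest (DMRF) in order to pass from weak to strong consistency. Their bootstrap keeps each observation independently with a constant probability $q$. They introduce it to save computation and diversify the trees, and it plays no active part in their consistency argument.

In this paper, we ask what this bootstrap contributes by itself. *If only the expected rate of the base rule is known, which rate does the ensemble have with probability 1?* We show that the loss in the exponent is exactly

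$$\kappa=\frac{1-\gamma}{\rho_c(q)}.$$

Here $n^\gamma$ is the order of the fluctuations of the subsample size, so $\gamma=1/2$ for the DMRF bootstrap. The number $\rho_c(q)$ is the power to which voting raises a small failure probability.

## 2. Related work

Biau, Devroye and Lugosi [3] proved that Bernoulli resampling preserves weak consistency. Chen et al. [2] state the corresponding preservation of strong consistency. Bladt and Lemvig [4] prove consistency results for honest forests from the structure of their trees. None of these works converts an arbitrary expected rate into an almost sure rate.

Hoeffding [5] gave the classical bound for votes over subsamples. If the base rule fails with probability $\delta$, then a fraction $\theta$ of the subsamples of size $qn$ fail together with probability $O(\delta^{\theta\lfloor1/q\rfloor})$. The entropy inequality of Gavinsky et al. [6] improves the exponent to $\theta/q$. Qian et al. [7] use bounds of this form to improve the generalization tails of arbitrary learners. Together with Markov's inequality, the best general exponent that we know of is $\max\{1,\theta/q\}$. Theorem 3.1 gives the optimal exponent for $\theta=1/c$, and it is strictly larger whenever $q<\theta$. Like [6], we condition on the bad event, but we use the distribution of the information increments and not only their means. Larsen [8] and Soloff et al. [9] prove other general guarantees for bagging, on realizable learning and on stability.

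The extremal problem defining $\rho_c(q)$ is a form of the storage allocation problem [10], which Alon et al. [11] connected with hypergraph matchings and Samuels' conjecture. To evaluate it we use the theorems of Erdős, Ko and Rado [12] and Frankl [13], and the recently proved sharp form of Feige's inequality [14, 15].

Section 3 states the results, Section 4 compares sampling schemes, and Section 5 concludes. The proofs are in the appendix.

## 3. Strong convergence rates of bagged ensembles

### 3.1 Classification

Let $Z_i=(X_i,Y_i)$ be i.i.d. in $\mathbb R^D\times\{1,\dots,c\}$, let $\mu$ be the law of $X_i$, and let $D_n=(Z_1,\dots,Z_n)$. Write $\theta=1/c$.

A base rule is a sequence of classifiers $g_m(x,C,D_m)$, $m\ge0$, where $C$ is the training randomness. As in [3], its tuning parameters depend on the size $m$ of the sample that it receives. We assume that the law of its output does not depend on the order of that sample, which can be arranged by shuffling. All functions are assumed jointly measurable.

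#### 3.1.1 Sampling of the training sets

A sampling scheme draws a size $N_n\le n$ with law $b_n$, and then a uniform subset $S\subseteq\{1,\dots,n\}$ of that size, independently of the data.

**Definition 3.1:** Let $0<q<1$ and $0\le\gamma<1$. A scheme has *type* $(q,\gamma)$ if

$$d_{TV}(b_n,b_{n+1})=O(n^{-\gamma}),\tag{1}$$

$$P(|N_n-qn|>n^\gamma\log n)=O(n^{-k})\quad\text{for every }k.\tag{2}$$

The DMRF bootstrap has type $(q,1/2)$. Indeed, for the binomial law the left side of (1) is $q\max_m b_n(m)$, and (2) follows from Hoeffding's inequality. Redrawing empty samples changes $b_n$ by an exponentially small amount. Subsampling with $N_n=\lfloor qn\rfloor$ has type $(q,0)$.

We also consider the *wide scheme*, in which $N_n$ is uniform on $\{\lceil qn\rceil,\dots,n\}$. It satisfies (1) with $\gamma=1$. Unless the wide scheme is named, the scheme has type $(q,\gamma)$.

The ensemble trains $M_n$ members with independent copies of $(S,C)$. It predicts the most frequent label and breaks ties uniformly. As in [2], $L_n$ is its error probability given $D_n$, and $L^*$ is the Bayes risk.

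#### 3.1.2 The voting exponent

**Definition 3.2:** Let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(q)$ variables. The *voting exponent* is

$$\rho=\rho_c(q)=\inf\Big\{\sum_{i=1}^k w_i:\ k\ge1,\ w_i\ge0,\ P\Big(\sum_{i=1}^k w_i\xi_i\ge1\Big)\ge\theta\Big\}.$$

**Lemma 3.1:** Let $\ell=\log(1-1/c)/\log(1-q)$. Then $1\le\rho\le1/q$ and $\ell\le\rho\le\lceil\ell\rceil$. Moreover, $\rho=\lceil\ell\rceil$ if $c\ge3$, or if $c=2$ and $q\ge1-2^{-1/2}$.

**Lemma 3.2:** For every $W<\rho$ there is $\eta>0$ such that, for all large $n$ and all $w_1,\dots,w_n\ge0$ with sum at most $W$,

$$P\Big(\sum_{i\in S}w_i\ge1\Big)\le\theta-\eta.$$

A *kernel* is a sequence of symmetric functions $u_m(Z_1,\dots,Z_m)\in[0,1]$. Its *bagged value* is

$$U_n=E[u_{|S|}(Z_S)\mid D_n],\qquad Z_S=(Z_i)_{i\in S}.$$

If $u_m$ is the probability that a member fails, then $U_n$ is the failing fraction of an infinite ensemble.

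**Theorem 3.1:** Let $0<W<\rho$. There are $\eta>0$, $K$ and $n_0$, depending only on $W$, $c$ and the scheme, such that for every distribution, every kernel and every $n\ge n_0$,

$$P(U_n\ge\theta-\eta)\le K\,(EU_n)^W.\tag{3}$$

The statement is false for every $W>\rho$.

#### 3.1.3 Strong convergence rate of the majority vote

Put $\kappa=(1-\gamma)/\rho_c(q)$. The next lemma treats all sample sizes simultaneously.

**Lemma 3.3:** Let $\alpha>0$.

(i) If $Eu_m=O(m^{-\alpha})$, then $U_n=O(n^{1-\gamma-\alpha}\log^2n)$ with probability 1. This also holds for the wide scheme, with $\gamma=1$.

(ii) Let $u_m^s$ be kernels indexed by the points $s$ of a space with finite measure $\nu$, and assume $\int Eu_m^s\,\nu(ds)=O(m^{-\alpha})$. For every $\beta>\kappa$ there is $\eta>0$ such that, with probability 1,

$$\nu\{s:U_n^s\ge\theta-\eta\}=O(n^{\beta-\alpha}).$$

**Lemma 3.4:** Let $X$ be uniform on $[0,1]^D$. If $0<\beta<\kappa$, there is a kernel $v_m$ with $Ev_m=O(m^{-\beta})$ whose bagged value exceeds $\theta$ infinitely often, with probability 1. If $0<\beta<1-\gamma$, the same holds with $q/2$ in place of $\theta$.

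Lemma 3.3 says that the sample sizes up to $n$ give the ensemble only about $n^{1-\gamma}$ separate chances to fail. Lemma 3.4 says that a base rule can use all of them. Together they give the main result.

**Theorem 3.2:**

(i) Assume $EL(g_m)-L^*=O(m^{-\alpha})$ with $\alpha>0$. For every $\beta>\kappa$ there is $\eta>0$ such that, with probability 1,

$$L_n-L^*=O(n^{\beta-\alpha}+e^{-\eta M_n}).$$

For any $M_n$ we also have $L_n-L^*=O(n^{1-\gamma-\alpha}\log^2n)$ with probability 1. For the wide scheme this bound is $O(n^{-\alpha}\log^2n)$.

(ii) Let $0<\beta<\kappa$ and $\alpha\ge\beta$. There are a distribution and a base rule with $EL(g_m)-L^*=O(m^{-\alpha})$ such that, for every sequence $M_n$,

$$\limsup_{n\to\infty}n^{\alpha-\beta}(L_n-L^*)>0\quad\text{with probability 1.}$$

For bounded $M_n$, this holds for all $0<\beta<1-\gamma$ and $\alpha\ge\beta$.

Thus the loss in the exponent is exactly $\kappa$ when $M_n/\log n\to\infty$, and exactly $1-\gamma$ when $M_n$ is bounded. When $M_n\to\infty$, an expected rate $n^{-\alpha}$ guarantees strong consistency if $\alpha>\kappa$ and does not if $\alpha<\kappa$.

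### 3.2 Regression

Now let $|Y|\le1$, let the base regressors satisfy $|f_m|\le1$, and put $f(x)=E[Y\mid X=x]$. The ensemble $\bar f_n$ is the mean or the usual sample median of its members. Its risk is $R_n=E[(\bar f_n(X)-f(X))^2\mid D_n]$.

**Theorem 3.3:** Let $\kappa=(1-\gamma)/\rho_2(q)$, and consider base rules with $E(f_m(X)-f(X))^2=O(m^{-\alpha})$, where $\alpha>0$.

(i) For the median and every $\beta>\kappa$, there is $\eta>0$ such that $R_n=O(n^{\beta-\alpha}+e^{-\eta M_n})$ with probability 1. For the mean, $R_n=O(n^{1-\gamma-\alpha}\log^2n)$ with probability 1. The latter also holds for the wide scheme, with $\gamma=1$.

(ii) Let $0<\beta\le\alpha$, with $\beta<\kappa$ for the median and $\beta<1-\gamma$ for the mean. There are a distribution and such a base rule for which $\limsup n^{\alpha-\beta}R_n>0$ with probability 1, for every sequence $M_n$.

## 4. Results and Discussion

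Table 1 gives the loss for large ensembles. Its last four columns are the values of $q$ compared by cross-validation in [2].

Table 1 Loss in the rate exponent under the DMRF bootstrap

| Aggregation | $q=0.1$ | $q=0.2$ | $q=0.4$ | $q=1-1/e$ | $q=0.8$ |
|---|---|---|---|---|---|
| Vote with $c=2$, or median | $[1/14,\,0.077]$ | $[1/8,\,0.161]$ | $1/4$ | $1/2$ | $1/2$ |
| Vote with $c=3$ | $1/8$ | $1/4$ | $1/2$ | $1/2$ | $1/2$ |
| Mean | $1/2$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |

- Subsampling with the same mean size but no fluctuation doubles every entry. The two schemes are therefore not interchangeable for almost sure guarantees.
- At the value $q=1-1/e$ recommended in [2], voting gains nothing over averaging. The first gain occurs when $q$ falls below $1/c$, where the loss is halved at once.
- For $c=2$ and $q=0.4$, the tail exponents from [5] and [6] are $1$ and $1.25$, and the optimal one is $2$. As $q\to0$ with $c=2$, the optimal exponent exceeds both by a factor tending to $2\log2$.
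- The wide scheme loses nothing in the exponent. This holds for any number of members, even if every member receives at least 99% of the data.

## 5. Conclusions and future works

This paper has three main results.

① Voting over subsamples raises a failure probability $\delta$ to the power $\rho_c(q)$, up to an arbitrarily small loss in the exponent. No larger power is valid in general.

② Passing from an expected rate to an almost sure rate costs exactly $(1-\gamma)/\rho_c(q)$ in the exponent for large voting ensembles, and $1-\gamma$ for averaging.

③ Drawing the subsample size from a wide range preserves every polynomial rate almost surely, up to logarithms.

For $c=2$ and $q<1-2^{-1/2}$, the exponent is given exactly by Definition 3.2, but we have evaluated it only to the extent $\ell\le\rho\le\lceil\ell\rceil$. We expect $\rho=\lceil\ell\rceil$. The boundary case $\alpha=\kappa$ is not decided here. Finally, the lower bounds use specially constructed base rules. They show what can be deduced from an expected rate alone, and a particular tree algorithm may lose less.

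## Appendix

### The proof of Lemma 3.1:

Clearly $\rho\ge1$. Taking $\lceil\ell\rceil$ unit weights gives $\rho\le\lceil\ell\rceil$. Taking $k$ weights equal to $(1+\varepsilon)/(qk)$, with $k$ large, gives $\rho\le1/q$ by the law of large numbers.

We use the following fact. A family of $k$-subsets of an $n$-set with no $s+1$ pairwise disjoint members has at most $\binom nk-\binom{n-s}k$ members, provided that $n\ge(2s+1)k-s$ [13], or that $s=1$ and $n\ge2k$ [12].

Consider the cases in which $\rho=\lceil\ell\rceil$ is claimed. Let $s=\lceil\ell\rceil-1$, so that $(1-q)^s>1-\theta$. We may assume $s\ge1$. If $c\ge3$, then

$$(1-q)^s>\frac23\ge\Big(1+\frac1{2s}\Big)^{-s},$$

so $q<1/(2s+1)$. If $c=2$ and $q\ge1-2^{-1/2}$, then $s=1$ and $q<1/2$.

Take weights with sum less than $s+1$ and pad them with zeros to length $n$. No $s+1$ disjoint sets can each have weight at least 1. Applying the fact with $k=\lfloor qn\rfloor$ and letting $n\to\infty$ gives

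$$P\Big(\sum_iw_i\xi_i\ge1\Big)\le1-(1-q)^s<\theta.$$

Hence $\rho\ge s+1$.

It remains to prove $\rho\ge\ell$. By [15, Corollary 1.3], a sum of $k$ independent nonnegative variables of mean 1 is less than $k+t$ with probability at least

$$\min\Big\{\frac t{1+t},\ \Big(1-\frac1{k+t}\Big)^k\Big\}\qquad(t>0).$$

Let $0<W=\sum_iw_i<\ell$ and $\lambda=-\log(1-q)$. Write $\xi_i=\max_{l\le k}\xi_{il}$, with independent Bernoulli$(1-e^{-\lambda/k})$ variables $\xi_{il}$. The sums $T_l=\sum_iw_i\xi_{il}$ are independent with a common mean $a_k$, and $ka_k\to\lambda W<\log2$. Apply the inequality to $T_l/a_k$ with $t=1/a_k-k$, which tends to infinity. Since $\sum_iw_i\xi_i\le\sum_lT_l$, we obtain

$$P\Big(\sum_iw_i\xi_i<1\Big)\ge e^{-\lambda W}>1-\theta.\qquad\square$$

### The proof of Lemma 3.2:

Suppose not. Then, along a sequence $n\to\infty$, there are vectors $w^{(n)}$ with sum at most $W$ for which the probability has lower limit at least $\theta$. Since $S$ is exchangeable, we may sort each vector in decreasing order. Passing to a subsequence, $w_i^{(n)}\to w_i$ for every $i$. Put $V_k=\sum_{i\le k}w_i$ and $V=\lim_kV_k\le W$.

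By (2), any fixed number of the indicators $1\{i\in S\}$ converge in law to independent Bernoulli$(q)$ variables. In particular their common pairwise covariance tends to 0. So $\sum_{i\in S,\,i>k}w_i^{(n)}$ has mean at most $q(W-V_k)+o(1)$ and variance at most $W^2/k+o(1)$. By Chebyshev's inequality, for every $\varepsilon>0$,

$$P\Big(\sum_{i\le k}w_i\xi_i\ge1-q(W-V_k)-2\varepsilon\Big)\ge\theta-\frac{W^2}{k\varepsilon^2}.$$

Let $k\to\infty$ and then $\varepsilon\to0$. This gives $P(\sum_iw_i\xi_i\ge t)\ge\theta$, where $t=1-q(W-V)$.

Since $qW<q\rho\le1$, we have $t>0$ and $Wt-V=(W-V)(1-qW)\ge0$. Deleting the terms with $i>k$ lowers the sum by at most $V-V_k$. Rescaling the first $k$ weights therefore gives, for large $k$,

$$\rho\le\frac{V_k}{t-(V-V_k)}\longrightarrow\frac Vt\le W,$$

a contradiction. $\square$

### The proof of Theorem 3.1:

Fix $W'\in(W,\rho)$. Choose $0<\eta<\theta/5$ such that Lemma 3.2 holds for $W'$ with $5\eta$ in place of $\eta$. Let $\delta=EU_n$ and $B=\{U_n\ge\theta-\eta\}$. We may assume $P(B)>0$, and then $\delta>0$. Put $Q=P(\cdot\mid B)$ and $\Lambda=-\log P(B)$.

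Let $\pi_j=P(B\mid Z_1,\dots,Z_j)$, defined by integrating out the later observations. Let $r_j=\pi_j/\pi_{j-1}$, with $r_j=1$ if $\pi_{j-1}=0$. Then $dQ/dP=\prod_jr_j$. Each $r_j$ integrates to 1 in its last variable, for all values of the earlier ones. Under $Q$, the variables $I_j=\log r_j$ are finite and have sum $\Lambda$. They are integrable, because $E_Q|\log\pi_j|=E[\pi_j|\log\pi_j|]/P(B)$.

*Step 1: a failing subsample carries much information.* For a fixed index set $A$, write $u_A=u_{|A|}(Z_A)$. Hold $Z_A$ fixed and integrate out the other observations in decreasing order of index. This gives $E[u_A\prod_{j\notin A}r_j]=Eu_A$. Hence, for every $\tau$,

$$E_Q\Big[u_A\,1\Big\{\sum_{j\in A}I_j\le\tau\Big\}\Big]\le e^\tau E\Big[u_A\prod_{j\notin A}r_j\Big]=e^\tau Eu_A.$$

Take $\tau=\log(\eta/\delta)$ and average over $A=S$. The set $S$ is still independent of the data under $Q$, and $E_QU_n\ge\theta-\eta$. Therefore

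$$Q\Big(\sum_{j\in S}I_j>\tau\Big)\ge\theta-2\eta.\tag{4}$$

*Step 2: the increments are nonnegative weights plus a small martingale.* For all real $z$,

$$\min(z,1)\ge1-e^{-z},\qquad\min(z,1)^2\le3(z+e^{-z}-1).\tag{5}$$

For the second inequality, note that $(z+e^{-z}-1)/z^2=\int_0^1(1-t)e^{-tz}dt$ is decreasing and equals $1/e$ at $z=1$, while $z+e^{-z}-1\ge1/e$ for $z\ge1$.

Define

$$d_j=E_Q[\min(I_j,1)\mid Z_1,\dots,Z_{j-1}],\qquad e_j=\min(I_j,1)-d_j,\qquad w_j=(I_j-1)_++d_j.$$

Then $I_j=w_j+e_j$. Under $Q$, the conditional law of $Z_j$ has density $r_j$ with respect to its original law, so $E_Q[e^{-I_j}\mid Z_1,\dots,Z_{j-1}]\le1$. By (5), we get $d_j\ge0$, hence $w_j\ge0$, and

$$\sum_jE_Qe_j^2\le3\sum_jE_QI_j=3\Lambda.$$

The $e_j$ are martingale differences independent of $S$. So both $\sum_je_j$ and $\sum_{j\in S}e_j$ have second moment at most $3\Lambda$.

*Step 3: comparison with the voting exponent.* Put $h=\sqrt{3\Lambda/\eta}$. By (4) and Chebyshev's inequality, with $Q$-probability at least $\theta-4\eta$,

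$$\sum_jw_j\le\Lambda+h\quad\text{and}\quad\sum_{j\in S}w_j>\tau-h.$$

The weights depend only on the data. Thus some realization of them satisfies the first inequality, and satisfies the second with probability at least $\theta-4\eta$ over $S$.

If $\tau>h$, Lemma 3.2 applied to $w_j/(\tau-h)$ forces $\Lambda+h\ge W'(\tau-h)$. If $\tau\le h$, this inequality is trivial. Since $W'>W$,

$$W'\tau\le\Lambda+(1+W')\sqrt{3\Lambda/\eta}\le(W'/W)\Lambda+K_1,$$

where $K_1\ge0$ depends only on $W,W',\eta$. Hence $P(B)=e^{-\Lambda}\le e^{K_1}(\delta/\eta)^W$, which is (3).

Optimality is proved after Lemma 3.4. $\square$

### The proof of Lemma 3.3:

Let $\mathcal F_n$ be the $\sigma$-field of events in $(Z_1,Z_2,\dots)$ that are invariant under permutations of the first $n$ observations. These $\sigma$-fields decrease. By the reverse martingale representation of U-statistics [16],

$$U_n=\sum_mb_n(m)\,E[u_m(Z_1,\dots,Z_m)\mid\mathcal F_n].\tag{6}$$

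Fix $0<\omega<1$. Set $n_1=2$ and $n_{j+1}=n_j+1+\lfloor\omega n_j^\gamma\rfloor$, and let $J_j=\{n_j,\dots,n_{j+1}-1\}$. Every $n\in J_j$ is at most $2n_j$. Each interval $[2^k,2^{k+1})$ contains $O(2^{k(1-\gamma)})$ of the $n_j$, so

$$\sum_jn_j^{-(1-\gamma)}\log^{-2}n_j<\infty.\tag{7}$$

(i) Let $b_j^*(m)=\max_{n\in J_j}b_n(m)$ and $H_j=\sum_mb_j^*(m)u_m(Z_1,\dots,Z_m)$. Summing (1) over the block gives $\sum_mb_j^*(m)=O(1)$. By (2), the terms with $m<qn_j/2$ have total mass smaller than any power of $n_j$. For the wide scheme they vanish. Thus $EH_j=O(n_j^{-\alpha})$.

By (6), $U_n\le E[H_j\mid\mathcal F_n]$ for $n\in J_j$. Doob's maximal inequality gives

$$P\Big(\max_{n\in J_j}U_n>n_j^{1-\gamma-\alpha}\log^2n_j\Big)=O\big(n_j^{-(1-\gamma)}\log^{-2}n_j\big).$$

Now apply (7) and the Borel–Cantelli lemma.

(ii) Choose $W\ge1$ with $\beta W>1-\gamma$ such that (3) holds for some $\eta$ and $K$. This is possible by the part of Theorem 3.1 already proved if $\rho>1$, and by Markov's inequality with $W=1$ if $\rho=1$. By (1), we can take $\omega$ so small that $d_{TV}(b_n,b_{n_j})\le\eta/3$ for $n\in J_j$. Then (6) gives

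$$\big|U_n^s-E[U_{n_j}^s\mid\mathcal F_n]\big|\le\eta/3\qquad(n\in J_j).$$

Since $U_{n_j}^s\le1$, the inequality $U_n^s\ge\theta-\eta/3$ implies $P(U_{n_j}^s\ge\theta-\eta\mid\mathcal F_n)\ge\eta/3$.

Let $A_j=\{s:\max_{n\in J_j}U_n^s\ge\theta-\eta/3\}$ and $\delta_j(s)=EU_{n_j}^s$. By Doob's inequality and (3), for large $j$,

$$P(s\in A_j)\le(3K/\eta)\,\delta_j(s)^W.$$

By (2) and the hypothesis, $\int\delta_j\,d\nu=O(n_j^{-\alpha})$. Let $T_j=\{s:\delta_j(s)\le n_j^{-\beta}\}$. Markov's inequality gives $\nu(T_j^c)=O(n_j^{\beta-\alpha})$. Also,

$$E\nu(A_j\cap T_j)\le\frac{3K}\eta\,n_j^{-\beta(W-1)}\int\delta_j\,d\nu=O\big(n_j^{\beta-\alpha}\,n_j^{-\beta W}\big).$$

So $\nu(A_j\cap T_j)>n_j^{\beta-\alpha}$ has probability $O(n_j^{-\beta W})$, which is summable by (7). Hence $\nu(A_j)=O(n_j^{\beta-\alpha})$ with probability 1. This is the claim, with $\eta/3$ in place of $\eta$. $\square$

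### The proof of Lemma 3.4:

Choose positive weights $w_1,\dots,w_k$ that are admissible in Definition 3.2, with sum $W$, and choose $a>\beta$, such that $aW<1-\gamma$. Note that $W\ge1$. Put $n_j=\lceil j^{1/(1-\gamma)}\rceil$.

Split the binary digits of the first coordinate of $X$ to obtain independent uniform variables $V_1(X),V_2(X),\dots$. For each large $j$, choose disjoint intervals $G_{j,1},\dots,G_{j,k}\subset[0,1]$, where $G_{j,i}$ has length $n_j^{-1-aw_i}$. An observation has *mark* $(j,i)$ if $V_j(X)\in G_{j,i}$. A sample of size $m$ *triggers* $j$ if both of the following hold:

- $|m-qn_j|\le n_j^\gamma\log n_j$;
- the indices $i$ for which mark $(j,i)$ occurs in the sample have total weight at least 1.

Set $v_m=1$ if the sample triggers some $j$, and $v_m=(m+1)^{-\beta}$ otherwise.

*The expectation is small.* For large $m$, the first condition holds for $O(\log m)$ values of $j$, all with $n_j\ge m$. For fixed $j$, different marks require different observations. So, for a set $A$ of indices of weight at least 1, all its marks occur with probability at most

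$$\prod_{i\in A}m\,n_j^{-1-aw_i}\le n_j^{-a}.$$

A union bound over $j$ and $A$ gives $Ev_m=O(m^{-a}\log m+m^{-\beta})=O(m^{-\beta})$.

*The bagged value is large infinitely often.* Let $B_j$ be the event that all $k$ marks $(j,i)$ occur in $D_{n_j}$. These events are independent, because $B_j$ involves only the values of $V_j$. Considering samples in which each mark occurs exactly once gives $P(B_j)\ge(1-o(1))n_j^{-aW}$. Since $aW<1-\gamma$, the sum of these probabilities diverges. So infinitely many $B_j$ occur with probability 1.

On $B_j$, put $n=n_j$ and fix one observation with each mark. Condition on $|S|=m$, where $m$ satisfies the first condition. Reveal successively whether the $k$ chosen observations belong to $S$. Each conditional probability is $m/n+O(1/n)=q+O(n^{\gamma-1}\log n)$. By (2) and the choice of the weights, $Z_S$ therefore triggers $j$ with conditional probability

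$$p\ge\theta-O(n^{\gamma-1}\log n).$$

Since $\beta<1-\gamma$, we get $U_n\ge p+(1-p)(n+1)^{-\beta}>\theta$ for large $j$.

For the second assertion, use the same construction with $k=1$ and $w_1=1$. Then $p\ge q-o(1)$ on $B_j$. $\square$

### The proof of optimality in Theorem 3.1:

Suppose that (3) held for some $W>\rho$. Choose $(1-\gamma)/W<\beta<\alpha<\kappa$, and take the kernel of Lemma 3.4 with $Ev_m=O(m^{-\alpha})$. The proof of Lemma 3.3(ii), with this $W$ and with $\nu$ a point mass, would give $U_n<\theta$ for all large $n$ with probability 1. This contradicts Lemma 3.4. $\square$

### The proof of Theorem 3.2:

(i) Let $\Delta(x,y)=\max_kP(Y=k\mid X=x)-P(Y=y\mid X=x)$. Let $\nu$ be the product of $\mu$ and Lebesgue measure on $[0,1]$. For $s=(x,t)$, put

$$u_m^s=P\big(\Delta(x,g_m(x,C,D_m))>t\mid D_m\big).$$

Then $\int Eu_m^s\,d\nu=EL(g_m)-L^*$.

If the winning label $y$ at $x$ has $\Delta(x,y)>t$, then so do the labels of at least $\theta M_n$ members. Given $D_n$, the number of such members is binomial with parameters $M_n$ and $U_n^s$. Hoeffding's and Markov's inequalities give, respectively,

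$$L_n-L^*\le\nu\{s:U_n^s\ge\theta-\eta\}+e^{-2\eta^2M_n},\qquad L_n-L^*\le c\int U_n^s\,d\nu.$$

Apply Lemma 3.3(ii) to the first bound. Apply Lemma 3.3(i), with the kernel $\int u_m^s\,d\nu$, to the second.

(ii) Let $X$ be uniform on $[0,1]^D$, and let $Y$ be independent of $X$ and uniform on $\{1,\dots,c-1\}$. Take $v_m$ from Lemma 3.4, and let

$$\Gamma_m=\{x\in[0,1]^D:x_1\le(m+1)^{\beta-\alpha}\}.$$

With probability $v_m$, the base rule predicts $c$ on $\Gamma_m$. In all other cases it predicts a uniform label from $\{1,\dots,c-1\}$. Its expected excess risk is $\mu(\Gamma_m)Ev_m/(c-1)=O(m^{-\alpha})$.

We have $\Gamma_n\subseteq\Gamma_m$ for $m\le n$. So at $x\in\Gamma_n$, given $D_n$, the members independently vote for $c$ with probability $U_n$, and otherwise vote uniformly among the other labels. If $U_n>1/c$, these votes can be obtained from uniform votes on all $c$ labels by changing some of them to $c$. Hence $c$ wins with probability at least $1/c$, and

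$$L_n-L^*\ge\frac{(n+1)^{\beta-\alpha}}{c(c-1)}.$$

By Lemma 3.4, this happens infinitely often with probability 1.

If $M_n\le M$, use the second kernel of Lemma 3.4. When $U_n>q/2$, all members vote for $c$ at $x\in\Gamma_n$ with probability at least $(q/2)^M$. $\square$

### The proof of Theorem 3.3:

(i) Let $\nu$ be the product of $\mu$ and Lebesgue measure on $[0,4]$, and put

$$u_m^{(x,t)}=P\big((f_m(x)-f(x))^2>t\mid D_m\big).$$

Then $\int Eu_m^s\,d\nu$ is the expected squared error of the base rule. If the median has squared error greater than $t$, so do at least half of the members. The first bound in the proof of Theorem 3.2(i) therefore applies with $\theta=1/2$. For the mean, Jensen's inequality gives $R_n\le\int U_n^s\,d\nu$, and Lemma 3.3(i) applies to the kernel $\frac14\int u_m^s\,d\nu$.

(ii) Let $X$ be uniform on $[0,1]^D$ and $Y=0$. Let $f_m$ be the indicator of $\Gamma_m$ with probability $v_m$, and zero otherwise. Its expected squared error is $O(m^{-\alpha})$.

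For the median, take the first kernel of Lemma 3.4 with $c=2$. When $U_n>1/2$, the median at $x\in\Gamma_n$ is at least $1/2$ with conditional probability at least $1/2$. So $R_n\ge\mu(\Gamma_n)/8$.

For the mean, take the second kernel. When $U_n>q/2$, Jensen's inequality gives $R_n\ge q^2\mu(\Gamma_n)/4$. In both cases the bound holds infinitely often with probability 1. $\square$

## References

[1] L. Breiman. Random forests. *Machine Learning* 45 (2001), 5–32.

[2] J. Chen, X. Wang, F. Lei. Data-driven multinomial random forest: A new random forest variant with strong consistency. arXiv:2211.15154.

[3] G. Biau, L. Devroye, G. Lugosi. Consistency of random forests and other averaging classifiers. *JMLR* 9 (2008), 2015–2033.

[4] M. Bladt, R. F. Lemvig. Consistency of honest decision trees and random forests. arXiv:2601.14991.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58 (1963), 13–30.

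[6] D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms* 47 (2015), 99–108.

[7] H. Qian, D. Ying, H. Lam, W. Yin. Subsampled ensemble can improve generalization tail exponentially. arXiv:2405.14741.

[8] K. G. Larsen. Bagging is an optimal PAC learner. arXiv:2212.02264.

[9] J. A. Soloff, R. F. Barber, R. Willett. Bagging provides assumption-free stability. arXiv:2301.12600.

[10] D. Leong, A. G. Dimakis, T. Ho. Distributed storage allocations. *IEEE Trans. Inform. Theory* 58 (2012), 4733–4752.

[11] N. Alon, P. Frankl, H. Huang, V. Rödl, A. Ruciński, B. Sudakov. Large matchings in uniform hypergraphs and the conjectures of Erdős and Samuels. arXiv:1107.1219.

[12] P. Erdős, C. Ko, R. Rado. Intersection theorems for systems of finite sets. *Quart. J. Math.* 12 (1961), 313–320.

[13] P. Frankl. Improved bounds for Erdős' matching conjecture. *J. Combin. Theory Ser. A* 120 (2013), 1068–1072.

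[14] W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang, Z. Zhou. Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980.

[15] Z. Ling. On Samuels' conjecture. arXiv:2608.18392.

[16] R. H. Berk. Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* 37 (1966), 51–58.
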